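\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Loss}{\mathrm{Loss}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\cp}{c^{\mathrm{pace}}}
\newcommand{\one}{\mathbf{1}}

\title{The Price of Pacing in Contextual Bandits\\ with Knapsack Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Re-solving algorithms for contextual bandits with knapsacks pace their resources: they aim to spend capacity at a constant rate. We ask what pacing costs a decision maker who is still learning the rewards. The model has finitely many customer types, products and resources, known consumption, and Gaussian reward noise. We determine the optimal coefficient of $\ln T$ in the regret at every instance, both with and without pacing. Each coefficient is the value of a control problem driven by the Brownian fluctuations of demand. Pacing is free if there is one resource or if the dual prices are unique. With $K$ resources and unrestricted mean rewards, it multiplies the optimal coefficient by at most $K$, and the factor $K$ is sharp. If the rewards obey one known linear relation, the factor can be arbitrarily large even for $K=2$. In a two-by-two instance, the optimal regret is $(1+\pi/4+o(1))\ln T$, against $(2+o(1))\ln T$ with pacing. There, every optimal policy leaves a scarce resource essentially idle for half of the horizon.
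\end{abstract}

\section{Introduction}\label{sec:intro}

A platform that matches customers to limited supply usually spreads that supply evenly over time. Advertising budgets are paced across the day, and seats or service hours are rationed in proportion to the time that remains. Often the platform must also learn what each match is worth, by trying matches that it believes to be inferior.

Contextual Bandits with Knapsacks (CBwK) model both tasks together. \citet{Xu} studies a version with finitely many types, known consumption and unknown linear rewards. The algorithm of that paper re-solves an optimistic linear program (LP), with the aim of keeping the remaining capacity per remaining period near its initial value. The paper states an $O(\ln^3T)$ regret bound when the dual prices are unique and positive, and it credits pacing for this rate.

We ask the converse question. \emph{Can pacing hurt learning, and if so, by how much?} The cost of an experiment depends on the prices of the resources that it uses. When some capacities match the demand that they serve, these prices are not unique, and they are settled only by demand fluctuations of order $\sqrt T$. A learner would like to see the fluctuations before choosing its experiments. It can gain time by first making the assignments that are right under every plausible reward vector. That schedule uses capacity unevenly, so pacing forbids it.

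We make two contributions. First, Theorem~\ref{thm:main} gives the exact coefficient $c(r)$ of $\ln T$ in the optimal regret at each reward vector $r$, and the corresponding coefficient $\cp(r)$ for paced policies. It allows any number of resources, any linear structure on the rewards, and arbitrary ties and degeneracy. Both coefficients are values of a stochastic control problem that chooses a schedule of assignments and a schedule of experiments while observing a Brownian motion. Second, Theorem~\ref{thm:price} compares the two coefficients. In the full-rank model of \citet{Xu} with $K$ resources, the worst-case ratio $\cp/c$ is exactly $K$. Under further linear structure it is unbounded. Table~\ref{tab:lit} lists the closest results.

\begin{table}[htbp]
\centering\footnotesize
\begin{tabular}{llll}
\toprule
\textbf{Reference} & \textbf{Setting} & \textbf{Condition} & \textbf{Total regret}\\
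\midrule
\citet{Wu} & One resource & Non-boundary budget & $O(\ln T)$\\
\citet{VBG} & One resource, accept or reject & Distinct reward ratios & $O(\ln T)$\\
\citet{Xu} & $K$ resources & Unique, positive dual & $O(\ln^3T)$\\
\textbf{This work} & $K$ resources & None & $(c(r)+o(1))\ln T$, optimal\\
\textbf{This work} & $K$ resources, paced policies & None & $(\cp(r)+o(1))\ln T$, optimal\\
\bottomrule
\end{tabular}
\caption{Instance-dependent regret for finite-type CBwK with known consumption.}
\label{tab:lit}
\end{table}

\section{Literature Review}

\subsection{Bandits and Optimal Regret Constants}
\citet{LR} found the optimal coefficient of $\ln T$ for multi-armed bandits. For structured problems, \citet{GL} expressed it as the value of a static program that chooses how often to sample each arm. \citet{LS} and \citet{HLS} attain this value for linear and linear contextual bandits. We use the change of measure of Lai and Robbins. From \citet{LS} we take the design of a pilot estimate, followed by planned sampling and a fallback. In these works the cost of a sample is a fixed gap, so the constant involves no choice of timing.

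\subsection{Contextual Bandits with Knapsacks (CBwK)}
Bandits with knapsacks were introduced by \citet{BKS}, and \citet{AD} treat linear contexts. Logarithmic bounds under non-degeneracy conditions appear in \citet{FJ}, \citet{SS}, \citet{LSY} and \citet{Chen}, and for soft constraints in \citet{BY}. For one resource, \citet{Wu} obtain $O(\ln T)$ regret away from degenerate budgets and $O(\sqrt T)$ at them. \citet{VBG} obtain $O(\ln T)$ at every budget for accept-or-reject decisions. The closest exact constants are those of \citet{BKK17,BKK18}, for bandits without contexts whose resources are replenished at a constant rate. Their constant is a sum of reduced costs divided by divergences. Their model has no random demand, so the effect studied here does not arise in it.

\subsection{Network Revenue Management and Re-Solving}
With known rewards, re-solving with randomized assignment has bounded loss on non-degenerate instances \citep{JK}. It can lose order $\sqrt T$ on degenerate ones \citep{BW}. \citet{AG}, \citet{BW} and \citet{VB} obtain bounded loss without non-degeneracy. The last step of our algorithm is the rule of \citet{VB}, and Lemma~\ref{lem:resolve} is their argument. Brownian control problems are a standard limit in queueing theory \citep{Har}. Our extremal network is a variant of the long chain of \citet{JG}.

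\subsection{Paper Organization}
\S\ref{sec:model} gives the model. \S\ref{sec:policy} defines the control problem and the algorithm. \S\ref{sec:dev} bounds the effect of demand fluctuations, and \S\ref{sec:regret} proves matching regret bounds. \S\ref{sec:price} determines the price of pacing and solves an instance in closed form. \S\ref{sec:con} concludes. The lemmas are proved in the appendix.

\section{Model}\label{sec:model}
There are $T$ periods and $K\ge1$ resources. The vector of capacities is
\[
B=Tb+\sqrt T\,\beta+O(1),
\]
where $b\in(0,\infty)^K$ and $\beta\in\R^K$ are fixed. Product $j=1,\dots,J$ uses $a_{jk}\ge0$ units of resource $k$. Product $0$ stands for rejection, and it uses and earns nothing. In each period, independently, at most one customer arrives. A customer of type $i=1,\dots,I$ arrives with probability $\lambda_i>0$, and must be assigned at once to a product for which enough capacity remains.

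An \emph{arm} is a pair $(i,j)$ with $j\ge1$, and $\cA$ is the set of arms. Using arm $(i,j)$ in period $t$ earns and reveals $r_{ij}+\xi_t$. The noise terms are i.i.d., independent of the arrivals, and satisfy $\E e^{\theta\xi_t}\le e^{\theta^2\sigma^2/2}$ for all real $\theta$. For lower bounds we take $\xi_t\sim N(0,\sigma^2)$, with $\sigma>0$.

The decision maker knows all parameters except $r$, and knows that $r$ lies in a closed polyhedron $\cR\subseteq\R^\cA$. The rewards $r_{ij}=X_i^\top AY_j$ of \citet{Xu}, with $A$ unknown, form a linear subspace. That paper takes the feature matrices to have full rank, in which case $\cR=\R^\cA$. We call this the \emph{full-rank model}. We do not impose that paper's normalization of the unknown parameters.

\subsection{Summary of notation}
\begin{itemize}
\item $L=\ln T$, and $\|\cdot\|$ is the maximum norm. Constants $C$ may change from line to line. They may depend on the model and on fixed reward vectors, but not on $T$.
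\item A \emph{column} $e$ is an assignment $(i,j)$ with $j\ge0$, or the leftover $k$ of a resource. Vectors indexed by arms or assignments are extended by zeros to all columns.
\item The matrix $G$ is given by $(Gx)_i=\sum_{j\ge0}x_{ij}$ for types and $(Gx)_k=\sum_{i,j}a_{jk}x_{ij}+x_k$ for resources.
\item For $h\ge0$, $V_r(h)=\max\{r^\top x:Gx=h,\ x\ge0\}$. The \emph{fluid LP} has right-hand side $w_0=(\lambda,b)$.
\item $\delta(y)=G^\top y-r$ is the vector of reduced costs of a price vector $y$. Dual feasibility means $\delta(y)\ge0$, and it implies $y\ge0$.
\item For a set $S$ of columns, $F_r(S)=\{y:\delta(y)\ge0,\ \delta_e(y)=0\text{ for }e\in S\}$. The set $S$ is \emph{$r$-efficient} if $F_r(S)\ne\emptyset$.
\item $S_0$ is the union of the supports of the optimal fluid solutions. Resource $k$ is \emph{binding} if its leftover column is not in $S_0$. The dual optimal set of the fluid LP is $F_0$. It is a polytope because $w_0>0$.
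\item $\Lambda(t)$ counts the arrivals of each type through period $t$. We put $h=(\Lambda(T),B)$ and $Z=(\Lambda(T)-T\lambda)/\sqrt T$. With $w(z)=(z,\beta)$, we have $h=Tw_0+\sqrt T\,w(Z)+O(1)$.
\item $W$ is a Brownian motion with covariance $\Sigma=\operatorname{diag}(\lambda)-\lambda\lambda^\top$. Both $W$ and $Z$ lie in the range $\cZ$ of $\Sigma$.
\item $N(t)$ counts the assignments through period $t$. The vector $N$ is $N(T)$ together with the final leftovers, so $GN=h$. We put $\Loss_r=V_r(h)-r^\top N\in[0,CT]$.
\item $\KL_n(r,r')=\sum_{e\in\cA}n_e(r_e-r'_e)^2/(2\sigma^2)$.
\end{itemize}

We use three standard facts.
\begin{itemize}
\item[(F1)] A feasible $x$ is optimal if and only if its support is efficient. By Farkas' lemma, $S$ is $r$-efficient if and only if $r^\top d\le0$ on the cone $\{d:Gd=0,\ d_e\ge0\text{ for }e\notin S\}$.
\item[(F2)] A column is positive in some optimal solution if and only if its reduced cost vanishes at every dual optimum (strict complementarity). In particular, $F_0=F_r(S_0)$.
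\item[(F3)] The distance from a point to a nonempty polyhedron is at most a constant times its largest constraint violation. The constant depends only on the constraint matrix \citep{Hof}. There is also a constant $C_G$, depending only on $G$, such that each optimal solution at $h'$ is within $C_G\|h'-h''\|$ of an optimal solution at $h''$ \citep{MS}.
\end{itemize}

Fix finitely many generators $d$ for each cone in (F1). Two vectors of $\cR$ are in the same \emph{class} if they give the same sign ($+$, $0$ or $-$) to $r^\top d$ for every generator. There are finitely many classes, and we fix a representative of each. Vectors in one class have the same efficient sets, and hence the same optimal solutions at every right-hand side. Strict inequalities survive small perturbations, so every $r$ has a radius $\rho(r)>0$ such that
\begin{equation}\label{eq:rho}
r'\in\R^\cA,\ \|r'-r\|<\rho(r)\quad\Longrightarrow\quad\text{every $r'$-efficient set is $r$-efficient.}
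\end{equation}

\subsection{Stochastic formulation and paced policies}
A policy is a sequence of feasible, non-anticipating and possibly randomized rules, one for each $T$. Its regret $\Reg_T(r)$ is the expected revenue of the best policy that knows $r$, minus its own expected revenue. A policy is \emph{consistent} if $\Reg_T(r)=o(T^\theta)$ for all $\theta>0$ and $r\in\cR$.

\begin{definition}
A policy is \emph{paced} if, for every $r\in\cR$, binding resource $k$ and $\tau\in[0,1]$,
\[
\frac1T\sum_{i,j}a_{jk}N_{ij}(\lfloor\tau T\rfloor)\longrightarrow\tau b_k\quad\text{in probability.}
\]
\end{definition}
For $\tau<1$, this says that the remaining capacity per remaining period tends to $b_k$. The capacity update of \citet{Xu} is designed to maintain this property.

For $u\in\R^\cA$, let $RS(u)$ be the following re-solving rule. With $q$ periods to go and capacity $B'$ left, compute a $u$-optimal solution $x$ at $(q\lambda,B')$. Assign a customer of type $i$ to a product $j\ge0$ that maximizes $x_{ij}$, and reject if that is infeasible.

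\begin{lemma}\label{lem:resolve}
There is a random variable $D\ge0$, determined by the arrivals and with $\E D\le C$, such that the following holds on every sample path. Suppose that every $u$-efficient set is $r$-efficient. Start $RS(u)$ in any period, and let $h'$ consist of the arrival counts from that period on and the remaining capacity. Then the mean rewards, under $r$, of its assignments sum to at least $V_r(h')-CD$. The constant does not depend on $u$.
\end{lemma}

Taking $u=r$ shows that every policy satisfies
\begin{equation}\label{eq:regloss}
\Reg_T(r)=\E_r\Loss_r+O(1).
\end{equation}

\section{Policy and Benchmark}\label{sec:policy}

\subsection{Summary of main ideas}
Suppose that the true vector is $r$, and consider an alternative $r'$. As long as the assignments made so far can be completed to a fluid solution that is optimal for $r'$, there is no need to test $r'$. Once they cannot, the policy is committed to a loss of order $T$ under $r'$. By then it must have collected a log-likelihood ratio of about $\ln T$ against $r'$. The order of the assignments therefore sets a deadline for each experiment.

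Other alternatives matter only because they change the best response to the realized fluctuation $Z$. They put a loss of order $\sqrt T$ at stake, so $\frac12\ln T$ of evidence is enough, and it can be collected at the very end. All experiments are paid for at the prices selected by $Z$. The control problem below minimizes the expected payment.

\subsection{Benchmark}
Fix $r\in\cR$. For $z\in\cZ$, consider the face of $F_0$ that minimizes $y^\top w(z)$. Let $S(z)\supseteq S_0$ be the set of columns whose reduced costs vanish on this face, so that the face is $F_r(S(z))$. For small $\theta>0$, it is the dual optimal set at $w_0+\theta w(z)$. By (F2), $S(z)$ is the union of the optimal supports there. Hence $S(z)$ depends on $r$ only through its class.

For each class representative and each pair $y,y'$ of its dual vertices, call the set $\{z\in\cZ:(y-y')^\top w(z)=0\}$ a \emph{wall}, unless it is all of $\cZ$. There are finitely many walls, and $S(\cdot)$ is locally constant off them. A \emph{scenario} is a value of $S(\cdot)$ off the walls. Let $S_*\supseteq S_0$ be the intersection of the scenarios. In scenario $S$, the cost of a vector $f\ge0$ is
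\[
\kappa_r(f,S)=\max_{y\in F_r(S)}\delta(y)^\top f .
\]
This function is monotone and sublinear in $f$. Columns in $S$ cost nothing, and all other columns have positive cost.

An \emph{allocation of duration $\tau$} is a vector $x\ge0$ on the assignment columns with $\sum_{j\ge0}x_{ij}=\tau\lambda_i$ for all $i$. It is \emph{$r$-viable} if $x\le x^*$ for some $r$-optimal fluid solution $x^*$. We count samples in units of $\ln T$. For $n,m\in\R_+^\cA$, the two requirements described above are
\begin{align}
\KL_n(r,r')&\ge1&&\text{for all $r'\in\cR$ with $r'=r$ on $S_*$ such that $x$ is not $r'$-viable},\label{eq:safe}\\
\KL_m(r,r')&\ge\tfrac12&&\text{for all $r'\in\cR$ with $r'=r$ on $S$ such that $S$ is not $r'$-efficient}.\label{eq:late}
\end{align}

\begin{definition}
An \emph{$M$-stage plan} for $r$ is a sequence of random pairs $(x^s,n^s)$, $s=1,\dots,M$. The $s$-th pair is a Borel function of $W(1/M),\dots,W((s-1)/M)$ and of a uniform random seed independent of $W$. We require that, almost surely:
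\begin{itemize}
\item[i)] $x^s$ is an $r$-viable allocation of duration $s/M$;
\item[ii)] $x^s$ and $n^s\in\R_+^\cA$ are nondecreasing in $s$, and $n^M$ is bounded by a constant;
\item[iii)] $(x^s,n^s)$ satisfies \eqref{eq:safe}.
\end{itemize}
We put $x^0=0$. The plan is \emph{paced} if $\sum_{i,j}a_{jk}x^s_{ij}=b_ks/M$ for all $s$ and all binding $k$.
\end{definition}

Define the terminal cost and the benchmark by
\begin{align}
\Psi_r(n,S)&=\inf\{\kappa_r(m,S):m\ge n,\ m\text{ satisfies \eqref{eq:late}}\},\nonumber\\
c(r)&=\inf_{M\ge1}\ \inf_{M\text{-stage plans}}\ \E\,\Psi_r\big(n^M,S(W(1))\big).\label{eq:c}
\end{align}
Let $\cp(r)$ be the same infimum over paced plans. Every one-stage plan is paced, so part iii) of the next lemma shows that $c(r)\le\cp(r)<\infty$.

\begin{lemma}\label{lem:deadline}
For each $r$ there are a rational $\tau_0<1$ and a number $\bar n$ with the following properties.
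\begin{itemize}
\item[i)] If $r'=r$ on $S_0$ and $S_0$ is $r'$-efficient, then every $r$-viable allocation is $r'$-viable.
\item[ii)] If $r'=r$ on $S_0$ and $S_0$ is not $r'$-efficient, then no allocation of duration at least $\tau_0$ is viable for both $r$ and $r'$.
\item[iii)] The vector $\bar n\one$ satisfies \eqref{eq:safe} for every $r$-viable $x$, and \eqref{eq:late} for every scenario.
\end{itemize}
\end{lemma}

A \emph{completed plan} also specifies, for each scenario $S$, a vector $m^S\ge n^M$ that satisfies \eqref{eq:late} and is a bounded Borel function of $n^M$. Its \emph{size} is the larger of $M$ and the bound on these vectors. Its cost is $\E\kappa_r(m^{S(W(1))},S(W(1)))$. The infimum of this cost is again $c(r)$, or $\cp(r)$ for paced plans. To see this, round $n^M$ up to a fine finite grid, choose a nearly optimal $m^S$ at each grid point, and use
\begin{equation}\label{eq:psilip}
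\Psi_r(n,S)\le\Psi_r(n+n',S)\le\Psi_r(n,S)+\kappa_r(n',S),\qquad n'\ge0.
\end{equation}

\subsection{Online Algorithm $PLAN$}
The benchmark can be discontinuous at ties, so the algorithm rounds near-ties in its estimate to exact ties, in the manner of Hodges' estimator. Given a finite family $\Phi$ of affine functions, call $u\in\cR$ \emph{$\epsilon$-separated} if every $\phi\in\Phi$ has $\phi(u)=0$ or $|\phi(u)|\ge\sqrt\epsilon$. Every fixed vector is $\epsilon$-separated for all small $\epsilon$.

\begin{lemma}\label{lem:transport}
There are a finite family $\Phi$ and a constant $C$, depending only on $G$ and $\cR$, such that the following holds for all small $\epsilon$. Let $u,v\in\cR$ be $\epsilon$-separated and differ by at most $2\epsilon$ on a set $S$. For every $u'\in\cR$ with $u'=u$ on $S$, there is $v'\in\cR$ in the class of $u'$ with $v'=v$ on $S$ and $\|v'-u'\|\le C\epsilon$. In particular, if $\|u-v\|\le2\epsilon$, then $u$ and $v$ are in the same class.
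\end{lemma}

Set $\epsilon=L^{-1/8}$, $H=\lceil\ln L\rceil$ and $T'=T-\lceil T^{3/4}\rceil$. Fix a countable dense subset $\mathcal Q$ of the $\epsilon$-separated vectors. The algorithm selects an estimate $\tilde r\in\mathcal Q$. We write $\tilde S_0$, $\tilde S_*$ and $\tilde S(\cdot)$ for the sets that belong to $\tilde r$.

A \emph{test} with parameters $(S,n)$ lasts $\lceil L^3\rceil$ periods. It raises the total number of test samples of each arm $e$ to
\[
\nu_e=\begin{cases}\lceil L^2\rceil,&e\in S,\\ \lceil(1+\sqrt\epsilon)^2n_eL+\sqrt L\rceil,&e\notin S.\end{cases}
\]
Samples from earlier tests count toward this total, and no other observations do. A customer who is not needed for sampling is assigned to a column of $\tilde S_0$, which contains one for every type. The test \emph{passes} if all totals are reached and the mean of the test samples of every arm $e$ is within $\epsilon$ of $\tilde r_e$.

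We also use Theorem~1.1 of \citet{Zhai}. It states that a sum of $\ell$ i.i.d.\ centered vectors in $\R^d$, of Euclidean norm at most $R$, is within $5\sqrt d\,R(1+\ln\ell)$ of the Gaussian with the same covariance in quadratic Wasserstein distance. Let $Y$ be the centered arrival counts of a block of $\ell$ periods. Using $Y$ and fresh randomness, we can therefore draw $\zeta\sim N(0,\Sigma)$ with
\begin{equation}\label{eq:zhai}
\E\|Y-\sqrt\ell\,\zeta\|^2\le CL^2.
\end{equation}

For large $T$, the algorithm is as follows. An infeasible assignment is always replaced by a rejection.
\begin{enumerate}
\item \textbf{Pilot.} For $\lceil L^{3/4}\rceil$ periods, cycle through the products for each type. Check that each arm has at least $\sqrt L$ samples. Choose $\tilde r\in\mathcal Q$ within $\epsilon/4$ of the sample means. Among the completed plans for $\tilde r$ of size at most $H$, choose one whose cost is within $1/H$ of the infimum. If any of this is impossible, go to Step 5.
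\item \textbf{Stages.} For $s=1,\dots,M$, block $s$ consists of the periods in $((s-1)T'/M,\,sT'/M]$ that follow the pilot. Begin the block with the test $(\tilde S_*,n^s)$, and go to Step 5 if it fails. In the rest of the block, assign type $i$ to product $j$ with probability $M(x^s_{ij}-x^{s-1}_{ij})/\lambda_i$. Then draw $\zeta_s$ for this block as in \eqref{eq:zhai}, and give the plan the value $W(s/M)=(\zeta_1+\dots+\zeta_s)/\sqrt M$.
\item \textbf{Final test.} Let $\hat Z=(\Lambda(T')-T'\lambda)/\sqrt T$. If $\hat Z$ is within $2T^{-1/10}$ of a wall, go to Step 5. Otherwise put $\hat S=\tilde S(\hat Z)$ and run the test $(\hat S,m^{\hat S})$. If it fails, go to Step 5.
\item \textbf{Re-solving.} Use $RS(\tilde r)$ for the rest of the horizon, and stop.
\item \textbf{Fallback.} In the next $\lceil L^3\rceil$ periods, take $\lceil L^2\rceil$ fresh samples of every arm and reject the other customers. Let $\check r$ be the vector of their means, or $0$ if samples are missing. Use $RS(\check r)$ for the rest of the horizon.
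\end{enumerate}
The \emph{paced version} considers only paced plans in Step 1.

\section{Deviation from the fluid plan}\label{sec:dev}

\subsection{Prices after the perturbation of demand}
Call $z\in\cZ$ \emph{regular} if $\|z\|\le2L$ and its distance from every wall is at least $T^{-1/10}$.

\begin{lemma}\label{lem:prices}
Fix $r\in\cR$. Let $T$ be large, let $Z$ be regular, and put $S=S(Z)$. Under any policy,
\begin{gather}
\kappa_r(N,S)\le\Loss_r+C,\qquad\sum_{e\notin S}N_e\le C(\Loss_r+1),\label{eq:offS}\\
\sum_{e\notin S_0}N_e\le C(\Loss_r+\sqrt T\,L).\label{eq:offS0}
\end{gather}
Moreover, every $f\ge0$ with $\|f\|\le L^4$ satisfies
\begin{equation}\label{eq:forced}
V_r(h)-r^\top f-V_r(h-Gf)\le\kappa_r(f,S).
\end{equation}
\end{lemma}

In the other direction, weak duality gives $\Loss_r\le\delta(y)^\top N$ for every dual feasible $y$. Hence
\begin{equation}\label{eq:weak}
\Loss_r\le C\sum_{e\notin S'}N_e\qquad\text{for every $r$-efficient set $S'$.}
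\end{equation}

\subsection{Reward along the plan}
Fix the true vector $r$. We may suppose that the test samples and the fallback samples of each arm are read from separate i.i.d.\ sequences drawn in advance. Given a successful pilot, the arrivals and the internal randomization determine the plan variables, $\hat Z$ and the assignments proposed in Step 2. We regard these as defined even after a test has failed. They are independent of the test samples.

Let $x(\cdot)$ interpolate the points $x(s/M)=x^s$ linearly. Let $g(t)$ count the assignments proposed in Step 2, outside tests, through period $t$. Let $\Omega_0$ be the event on which:
\begin{itemize}
\item $\|g(t)-T'x(t/T')\|\le T^{2/3}$ for all $t\le T'$, if the pilot succeeds;
\item any $\lceil L^3\rceil$ consecutive periods contain at least $J\lceil L^2\rceil$ customers of each type;
\item $\|\hat Z\|\le L$ and $\|Z-\hat Z\|\le T^{-1/10}$;
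\item the vector of means of the first $\lceil L^2\rceil$ fallback samples is at distance less than $\rho(r)$ from $r$.
\end{itemize}
Azuma's inequality and the sub-Gaussian tail bound give $\Pr(\Omega_0^c)=o(1/T)$. On $\Omega_0$, the consumption before re-solving is at most $T'b+O(T^{2/3})\le B$, so no assignment is blocked before then. If Step 4 is reached on $\Omega_0$, then $Z$ is regular and $\tilde S(Z)=\hat S$.

\begin{proposition}\label{prop:track}
Fix $u\in\cR$ and let $T$ be large. Suppose that $\Omega_0$ holds and that re-solving begins after $s\ge0$ completed blocks. Suppose that $x^s$ is $u$-viable, and that every set that is efficient for the vector used in re-solving is $u$-efficient. Let $f$ count the assignments made during the pilot, the tests and the fallback sampling. Then $\|f\|\le L^4$, and
\[
\Loss_u\le V_u(h)-u^\top f-V_u(h-Gf)+CD\le C(L^4+D).
\]
\end{proposition}

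\begin{proof}[Proof of Proposition \ref{prop:track}:]
There are at most $H+1$ tests, which gives the bound on $f$. Let $g$ count the other assignments made before re-solving. Choose $u$-optimal fluid solutions $x^*$ and $x^\circ$, where $x^*\ge x^s$ and $x^\circ$ has the largest possible support. Then $T'x^*+(T-T')x^\circ$ is optimal at $Tw_0$. On the support of $x^\circ$ it exceeds $g$ by at least $T^{3/4}/C$. Off that support, $g$ vanishes.

We have $\|h-Gf-Tw_0\|=O(\sqrt T\,L)$. By (F3), some optimal solution at $h-Gf$ therefore dominates $g$. Thus
\[
V_u(h-Gf)=u^\top g+V_u(h-Gf-Gg).
\]
By Lemma~\ref{lem:resolve}, $u^\top N\ge u^\top f+u^\top g+V_u(h-Gf-Gg)-CD$. This proves the first inequality. The second holds because $V_u$ is Lipschitz.
\end{proof}

\section{Regret of the Online Algorithm}\label{sec:regret}

\begin{theorem}\label{thm:main}
For every $r\in\cR$, the following hold.
\begin{itemize}
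\item[i)] Algorithm $PLAN$ satisfies $\limsup_T\Reg_T(r)/\ln T\le c(r)$. Its paced version is a paced policy and satisfies $\limsup_T\Reg_T(r)/\ln T\le\cp(r)$.
\item[ii)] With Gaussian noise, every consistent policy satisfies $\liminf_T\Reg_T(r)/\ln T\ge c(r)$. Every consistent paced policy satisfies $\liminf_T\Reg_T(r)/\ln T\ge\cp(r)$.
\end{itemize}
\end{theorem}

\subsection{Reliability of the tests}

\begin{proposition}\label{prop:test}
Fix the true vector $r$. For all large $T$, the following holds uniformly in $\tilde r\in\mathcal Q$, $S$, $n\in[0,H]^\cA$ and $\gamma\in\{\frac12,1\}$. Suppose that $\KL_n(\tilde r,r')\ge\gamma$ for every $r'$ in the class of $r$ with $r'=\tilde r$ on $S$. Then the test $(S,n)$ passes with probability at most $T^{-\gamma}\exp(-L^{15/16}/2)$.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop:test}:]
By Chernoff's bound and independence across arms, the probability is at most $e^{-Q}$, where
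\[
Q=\frac1{2\sigma^2}\sum_{e\in\cA}\nu_e\big(|r_e-\tilde r_e|-\epsilon\big)_+^2 .
\]
If $|r_e-\tilde r_e|>2\epsilon$ for some $e\in S$, then $Q\ge L^{7/4}/(2\sigma^2)$, which suffices.

Otherwise, apply Lemma~\ref{lem:transport} with $u=u'=r$ and $v=\tilde r$. It gives $r'$ in the class of $r$ with $r'=\tilde r$ on $S$ and $\|r'-r\|\le C\epsilon$. The triangle inequality in the Euclidean seminorm with weights $n$ now gives
\[
Q\ge(1+\sqrt\epsilon)^2L\big(\sqrt\gamma-C\epsilon\sqrt H\big)^2\ge\gamma(1+\sqrt\epsilon)L\ge\gamma L+\tfrac12L^{15/16}.\qedhere
\]
\end{proof}

\subsection{The upper bound}

\begin{proof}[Proof of Theorem \ref{thm:main} i):]
We treat the unrestricted version. For the paced version, use paced plans throughout and replace $c$ by $\cp$.

\emph{Step 1: wrong estimates that pass.} Let $E_1$ be the event that one of the following occurs:
\begin{itemize}
\item the test of some stage $s$ passes although $x^s$ is not $r$-viable;
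\item the test of stage $M$ passes although $\tilde S_0$ is not $r$-efficient.
\end{itemize}
Viability and efficiency depend only on the class. In the first case, \eqref{eq:safe} for $\tilde r$ therefore gives the hypothesis of Proposition~\ref{prop:test} with $\gamma=1$. In the second case the same follows from Lemma~\ref{lem:deadline} ii), applied to $\tilde r$ and $x^M$.

Let $E_2$ be the event that the final test passes although $\hat S$ is not $r$-efficient. Here \eqref{eq:late} gives the hypothesis with $\gamma=\frac12$. Conditioning on everything except the test samples, we obtain
\[
\Pr(E_1)\le(H+1)T^{-1}e^{-L^{15/16}/2},\qquad\Pr(E_2)\le T^{-1/2}e^{-L^{15/16}/2}.
\]
So $\Omega_0^c\cup E_1$ contributes $o(1)$ to $\E\Loss_r$.

Now work on $\Omega_0\setminus E_1$. If the fallback is used, the allocation of the last completed block is $r$-viable. Then \eqref{eq:rho} and Proposition~\ref{prop:track} give $\Loss_r\le C(L^4+D)$. If Step 4 of the algorithm is reached, let $u$ be the representative of the class of $\tilde r$. Proposition~\ref{prop:track} gives $\Loss_u\le C(L^4+D)$, uniformly over the finitely many representatives. Outside $E_2$, combine \eqref{eq:offS} for $u$ with \eqref{eq:weak} for $S'=\hat S$. On $E_2$, combine \eqref{eq:offS0} for $u$ with \eqref{eq:weak} for $S'=\tilde S_0$. In all cases,
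\begin{equation}\label{eq:crude}
\Loss_r\le C\big(L^4+D+\sqrt T\,L\,\one_{E_2}\big)\qquad\text{on }\Omega_0\setminus E_1.
\end{equation}
The last term has expectation $o(1)$.

\emph{Step 2: accurate estimates give nearly optimal plans.} Suppose that $\|\tilde r-r\|\le\epsilon/2$. By Lemma~\ref{lem:transport}, $\tilde r$ is in the class of $r$. By (F3), for each scenario $S$ the polytopes $F_r(S)$ and $F_{\tilde r}(S)$ are within Hausdorff distance $C\epsilon$. Hence
\begin{equation}\label{eq:kappacont}
|\kappa_r(m,S)-\kappa_{\tilde r}(m,S)|\le C\epsilon\|m\|.
\end{equation}
Fix $\theta>0$ and a completed plan for $r$ of cost at most $c(r)+\theta$. Let $S$ be $S_*$ or a scenario, and let $r'\in\cR$ equal $\tilde r$ on $S$. Lemma~\ref{lem:transport} gives $r''$ in the class of $r'$ with $r''=r$ on $S$ and $\|r''-r'\|\le C\epsilon$. So
\[
\KL_n(\tilde r,r')^{1/2}\ge\KL_n(r,r'')^{1/2}-C\epsilon\|n\|^{1/2}.
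\]
For large $T$, multiplying all $n^s$ and $m^S$ by $1+\theta$ thus gives a completed plan for $\tilde r$ of size at most $H$. Since $\theta$ is arbitrary, the algorithm finds a plan of cost at most $c(r)+o(1)$, uniformly over such $\tilde r$.

\emph{Step 3: the typical event.} Given a successful pilot, the $\zeta_s$ are i.i.d.\ Gaussian, and each block has length $(T/M)(1+O(T^{-1/4}))$. So \eqref{eq:zhai} gives $\E\|\hat Z-W(1)\|^2=O(T^{-1/2})$. Also, $W(1)$ is within $3T^{-1/10}$ of a wall with probability $O(T^{-1/10})$. Therefore, except with probability $O(T^{-1/10})$, the point $\hat Z$ is farther than $2T^{-1/10}$ from the walls and $\hat S=\tilde S(W(1))$.

Let $E_3$ be the event that $\|\tilde r-r\|\le\epsilon/2$ and Step 4 of the algorithm is reached. The pilot collects enough samples except with probability $Ce^{-L^{3/4}/C}$. A mean of at least $\sqrt L$ samples errs by more than $\epsilon/8$ with probability at most $2e^{-L^{1/4}/C}$. The vector $r$ is $\epsilon$-separated, so $\mathcal Q$ has points arbitrarily close to it. A union bound over the pilot and the tests gives $\Pr(E_3^c)=o(L^{-4})$. By Step 1, the event $E_3^c$ contributes $O(1)$ to $\E\Loss_r$.

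On $E_3\cap\Omega_0$, use Proposition~\ref{prop:track} with $u=r$, and then \eqref{eq:forced}. Assignments in $\tilde S_0\subseteq\tilde S_*\subseteq\hat S$ cost nothing, so
\[
\Loss_r\le\kappa_r(f,\hat S)+CD\le(1+\sqrt\epsilon)^2L\,\kappa_r(m^{\hat S},\hat S)+CL^{3/4}+CD.
\]
Replacing $\kappa_r$ by $\kappa_{\tilde r}$, and $\hat S$ by $\tilde S(W(1))$, changes the expectation of the factor $\kappa_r(m^{\hat S},\hat S)$ on this event by $O(\epsilon H+HT^{-1/10})=o(1)$. Step 2 then gives $\E\Loss_r\le(c(r)+o(1))L$, and \eqref{eq:regloss} proves the regret bound.

Finally, on $E_3\cap\Omega_0$ we have $N(\lfloor\tau T\rfloor)=Tx(\tau)+o(T)$, and $\tilde r$ has the same binding resources as $r$. So the paced version is paced.
\end{proof}

\subsection{The lower bound}
In this subsection the noise is Gaussian, and $0\cdot\infty=0$.

\begin{lemma}\label{lem:com}
Fix $r,r'\in\cR$ and $\gamma>\theta>0$. For each $T$, let $E$ be an event determined by the first $t=t(T)$ periods, with $\Pr_{r'}(E)\le T^{-\gamma+o(1)}$. Then $\Pr_r\big(E,\ \KL_{N(t)}(r,r')\le(\gamma-\theta)L\big)\to0$.
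\end{lemma}

For rational $\tau\in[0,1]$ and $t=\lfloor\tau T\rfloor$, put
\[
W_T(\tau)=\frac{\Lambda(t)-t\lambda}{\sqrt T},\qquad x_T(\tau)=\frac{N(t)}T,\qquad n_T(\tau)=\Big(\frac{N_e(t)}L\Big)_{e\in\cA}.
\]
We view $n_T(\tau)$ in the compact space $[0,\infty]^\cA$. The laws of these countable families are then tight. So every sequence of horizons has a subsequence along which they converge in law.

\begin{proposition}\label{prop:limit}
Take a consistent policy and a sequence of horizons along which $\Reg_T(r)/L\to\bar c<\infty$ and $(W_T,x_T,n_T)$ converges in law, under $r$, to $(W,x,n)$. Let $\cF_\tau$ be generated by the limit up to time $\tau$. Then the following hold, the pathwise statements almost surely.
\begin{itemize}
\item[i)] $W$ is a Brownian motion whose increments after $\tau$ are independent of $\cF_\tau$. The processes $x$ and $n$ are nondecreasing, and $x(\tau)$ is an $r$-viable allocation of duration $\tau$. If the policy is paced, $x(\tau)$ uses $\tau b_k$ of each binding resource $k$.
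\item[ii)] $\E\kappa_r(n(1),S(W(1)))\le\bar c$. The vector $n(1)$ is finite off $S(W(1))$, and $n(\tau)$ is finite off $S_*$ for $\tau<1$.
\item[iii)] $(x(\tau),n(\tau))$ satisfies \eqref{eq:safe} for every $\tau<1$.
\item[iv)] $n(1)$ satisfies \eqref{eq:late} for $S=S(W(1))$.
\end{itemize}
\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop:limit}:]
We start with an estimate. Fix $r'\in\cR$ and $\theta>0$. Let $\mathcal V$ be the compact set of nonnegative vectors dominated by an $r'$-optimal fluid solution. By compactness, there is $\eta>0$ such that $\|h/T-w_0\|<\eta$ and $\Loss_{r'}<\eta T$ force $N/T$ to be within $\theta$ of such a solution $x'$. In that case $x_T(\tau)$ is within $\theta$ of $x_T(\tau)\wedge x'\in\mathcal V$. Consistency, \eqref{eq:regloss}, and the inequalities of Markov and Hoeffding give
\begin{equation}\label{eq:far}
\Pr\nolimits_{r'}\big(\operatorname{dist}(x_T(\tau),\mathcal V)>\theta\big)\le T^{-1+o(1)}.
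\end{equation}

To see i), take $r'=r$ in \eqref{eq:far}, which gives viability. The other claims follow from the central limit theorem, because independence and closed constraints pass to weak limits.

To see ii), use Skorokhod's representation to make the convergence almost sure. Since $W(1)$ is off the walls, $Z=W_T(1)$ is eventually regular and has the same scenario. The function $\kappa_r(\cdot,S)$ is a maximum over finitely many vertices, so it is continuous on $[0,\infty]^\cA$. Then \eqref{eq:offS} and Fatou's lemma give the bound on the cost, and hence the finiteness of $n(1)$ off $S(W(1))$. If $e\notin S_*$, some scenario omits $e$. For $\tau<1$, that scenario has positive conditional probability given $\cF_\tau$. As $n_e(\tau)\le n_e(1)$ and $n_e(\tau)$ is $\cF_\tau$-measurable, it is finite almost surely.

To see iii), fix $r'$ and apply Lemma~\ref{lem:com} to \eqref{eq:far}. The open event
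\[
\{\operatorname{dist}(x(\tau),\mathcal V)>\theta,\ \KL_{n(\tau)}(r,r')<1-\theta\}
\]
then has probability zero in the limit. Letting $\theta\downarrow0$ proves the constraint for this $r'$. Apply this to a countable dense subset of $\{r'\in\mathcal C:r'=r\text{ on }S_*\}$, for each class $\mathcal C$. Viability is constant on each such set. By ii), the divergence is continuous on it. So the constraint holds for all $r'$ at once.

To see iv), fix a full-dimensional closed simplex $U\subset\cZ$ that avoids the walls, and let $S$ be its scenario. Fix $r'$ as in \eqref{eq:late}, and let $E=\{Z\in U,\ \Loss_r\le T^{1/4}\}$. We claim that $\Loss_{r'}\ge\sqrt T/C$ on $E$ for large $T$.

Choose a small $\eta>0$. For each vertex $z^v$ of $U$, choose an $r$-optimal solution $\bar x^v$ at $w_0+\eta w(z^v)$ with support exactly $S$. Let $x^*$ be an $r$-optimal fluid solution. On $E$, write $Z=\sum_vp_vz^v$ as a convex combination and put
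\[
\bar x=\Big(T-\frac{\sqrt T}\eta\Big)x^*+\frac{\sqrt T}\eta\sum_vp_v\bar x^v.
\]
Then $G\bar x=h+O(1)$, the support of $\bar x$ is $S$, and $\bar x\ge\sqrt T/C$ on $S$. In particular, $r'^\top\bar x=r^\top\bar x=V_r(h)+O(1)$. By (F1), there is $d$ with $Gd=0$, $d\ge0$ off $S$ and $r'^\top d>0$. Adding a small multiple of $\sqrt T\,d$ to $\bar x$ shows that $V_{r'}(h)\ge V_r(h)+\sqrt T/C$. On the other hand, \eqref{eq:offS} gives
\[
r'^\top N\le r^\top N+C\sum_{e\notin S}N_e\le V_r(h)+CT^{1/4}.
\]
This proves the claim.

Consistency now gives $\Pr_{r'}(E)\le T^{-1/2+o(1)}$ and $\Pr_r(\Loss_r>T^{1/4})\to0$. By Lemma~\ref{lem:com}, $\KL_{n(1)}(r,r')\ge\frac12$ almost surely on $\{W(1)\in\operatorname{int}U\}$. Countably many such interiors cover the complement of the walls. The density argument used for iii) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} ii):]
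We may assume that the limit inferior $\bar c$ is finite. Take a limit $(W,x,n)$ along a subsequence that attains it. We turn this limit into a plan.

Set the coordinates of $n$ in $S_*$ to zero, which affects neither the constraints nor the cost. Let $\tau_0$ and $\bar n$ be as in Lemma~\ref{lem:deadline}. In the definition of $\Psi_r$, take $m=n(1)$ off $S(W(1))$ and $m=n(\tau_0)$ on it. Proposition~\ref{prop:limit} then gives
\[
\E\Psi_r\big(n(\tau_0),S(W(1))\big)\le\bar c.
\]
By parts i) and ii) of Lemma~\ref{lem:deadline}, the pair $(x(\tau),n(\tau\wedge\tau_0))$ satisfies \eqref{eq:safe} for every $\tau\le1$.

Fix $R\ge\bar n$ and $M$. Put $x^s=x(s/M)$ and $\hat n^s=n((s/M)\wedge\tau_0)$, and define
\[
n^s=\begin{cases}\hat n^s,&\|\hat n^s\|\le R,\\ (\hat n^s\wedge R\one)\vee\bar n\one,&\text{otherwise.}\end{cases}
\]
These vectors are bounded and nondecreasing in $s$. They satisfy \eqref{eq:safe} by Lemma~\ref{lem:deadline} iii). By \eqref{eq:psilip},
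\[
\E\Psi_r\big(n^M,S(W(1))\big)\le\bar c+C\Pr(\|n(\tau_0)\|>R).
\]

The pair $(x^s,n^s)$ is $\cF_{s/M}$-measurable, so it looks one stage further ahead than a plan may. To correct this, extend $W$ beyond time $1$ by independent increments, and put $W'(\tau)=W(\tau+1/M)-W(1/M)$. List the variables in the order $(x^1,n^1)$, the increment of $W'$ over $[0,1/M]$, $(x^2,n^2)$, the increment over $[1/M,2/M]$, and so on. Each increment is independent of everything before it in the list. Use the seed to draw each pair from its conditional law given the earlier items. This realizes the joint law as a plan driven by $W'$. The plan is paced if the policy is.

As $M\to\infty$, we have $\Pr(S(W'(1))\ne S(W(1)))\to0$, and $\Psi_r$ is bounded on $[0,R]^\cA$. Hence $c(r)\le\bar c+C\Pr(\|n(\tau_0)\|>R)$. For a paced policy, the same bound holds for $\cp(r)$. Let $R\to\infty$.
\end{proof}

\section{The Price of Pacing}\label{sec:price}

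\begin{theorem}\label{thm:price}
\leavevmode
\begin{itemize}
\item[i)] If $\dim F_0\in\{0,K\}$, then $\cp(r)=c(r)$. In particular, this holds if the dual optimum is unique or if $K=1$.
\item[ii)] In the full-rank model, $\cp(r)\le\min\{K,\,1+\dim F_0\}\,c(r)$.
\item[iii)] For every $K\ge2$ and $\eta>0$, there is a full-rank instance with $K$ resources in which $\cp(r)\ge2\sigma^2$ and $c(r)\le2\sigma^2/K+\eta$.
\item[iv)] For every $\eta>0$, there is an instance with $I=J=K=2$, and with $\cR$ a linear hyperplane, in which $\cp(r)\ge2\sigma^2$ and $c(r)\le\eta$.
\end{itemize}
\end{theorem}

\subsection{Upper bounds}

\begin{proof}[Proof of Theorem \ref{thm:price} i) and ii):]
If $\dim F_0=0$, the only scenario is $S_0$. Given any plan, choose a realization of $(x^M,n^M)$ that meets the constraints and whose terminal cost is at most the mean. This is a one-stage plan, so it is paced.

Write $y=(\alpha,\mu)$, with prices $\alpha$ for types and $\mu$ for resources. Each type $i$ has a column $(i,j)\in S_0$, and any such column gives $\alpha_i=r_{ij}-\sum_ka_{jk}\mu_k$ on $F_0$. Hence $\dim F_0\le K$. If equality holds, $\mu$ ranges over a set with nonempty interior. All columns of type $i$ in $S_0$ then have the same consumption vector. So a viable allocation of duration $\tau$ consumes $\tau$ times as much as an optimal fluid solution, and every plan is paced. This proves i).

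For ii), it remains to prove $\cp\le qc$ with $q=1+\dim F_0$. Let $\mathcal B$ be the set of $r'$ such that $r'=r$ on $S_*$ and $S_0$ is not $r'$-efficient. Put
\[
\mathcal N=\{n\ge0:\KL_n(r,r')\ge1\text{ for all }r'\in\mathcal B\},\qquad\underline n_e=\inf_{n\in\mathcal N}n_e.
\]
By Lemma~\ref{lem:deadline}, for a viable allocation of duration $1$, condition \eqref{eq:safe} says exactly that $n\in\mathcal N$. So every plan has $n^M\ge\underline n$. We show that $q\underline n\in\mathcal N$.

Let $r'\in\mathcal B$. The equations $\delta_e(y)=0$, $e\in S_0$, define the affine hull of $F_0$, which has dimension $q-1$. On this space the dual constraints for $r'$ have no common solution. By Helly's theorem, the same is true of the constraints of some set $P$ of at most $q$ columns outside $S_0$. Farkas' lemma gives $d$, supported on $S_0\cup P$, with $Gd=0$, $d\ge0$ on $P$ and $r'^\top d>0$.

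The vector $d$ does not vanish on $P$, since otherwise $r'^\top d=r^\top d=0$. Taking $y$ in the relative interior of $F_0$, we get $\Delta:=-r^\top d=\delta(y)^\top d>0$. Let $P'$ be the set of arms $e\in P\setminus S_*$ with $d_e>0$. For $e\in P'$, raising $r_e$ alone by more than $\Delta/d_e$ gives an element of $\mathcal B$, because $\cR=\R^\cA$. Therefore $\underline n_e\ge2\sigma^2d_e^2/\Delta^2$. By the Cauchy--Schwarz inequality,
\[
\KL_{q\underline n}(r,r')\ge\frac q{\Delta^2}\sum_{e\in P'}d_e^2(r'_e-r_e)^2\ge\frac{\big((r'-r)^\top d\big)^2}{\Delta^2}>1.
\]
So an optimal fluid allocation and $q\underline n$ form a one-stage plan. Multiplying $m$ by $q\ge1$ preserves \eqref{eq:late}. Hence $\Psi_r(q\underline n,S)\le q\Psi_r(\underline n,S)\le q\Psi_r(n^M,S)$ for every plan and scenario. Taking expectations proves ii).
\end{proof}

\subsection{A network in which the bound is sharp}\label{sec:chain}
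Let $I=J=K\ge2$, and let product $j$ use one unit of resource $j$. Fix an integer $M\ge2$. Set $\lambda_i=1/K$, $\beta=0$, $b_1=1/(KM)$, and $b_k=1/K$ for $k\ge2$. Call $(i,i+1)$ the $i$-th \emph{cross arm}, where $K+1$ means $1$. For $\Gamma\ge4K$, let
\[
r_{11}=\Gamma,\qquad r_{ii}=2\Gamma\quad(i\ge2),\qquad r_{i,i+1}=r_{ii}-1,
\]
and let all other rewards be zero. We write $n_i$ and $\delta_i$ for the coordinates of the $i$-th cross arm, and $\Delta_i=r'_{i,i+1}-r_{i,i+1}$.

Consider the prices $\mu^0_k=\Gamma$, $\alpha^0_1=0$ and $\alpha^0_i=\Gamma$ for $i\ge2$. Their reduced costs are $0$ on $(1,0)$ and on the arms $(i,i)$, $1$ on the cross arms, and at least $\Gamma$ elsewhere. So the unique fluid optimum is $x^*_{ii}=b_i$, $x^*_{10}=(1-1/M)/K$, and $S_0$ is its support.

On $F_0$, put $v=\alpha-\alpha^0$. Then $v_1=0$, $\mu_k=\Gamma-v_k$ and $\delta_i=1+v_i-v_{i+1}$. When all $\delta_i\ge0$ we have $\|v\|\le K$, so the remaining reduced costs lie in $[\Gamma/2,3\Gamma]$. Thus $F_0$ is the simplex $\{\delta_i\ge0,\ \sum_i\delta_i=K\}$. For $z\in\cZ=\{\sum_iz_i=0\}$, summation by parts gives
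\[
v^\top z=\sum_i(\delta_i-1)(z_1+\dots+z_i).
\]
The minimizing vertex has $\delta_l=K$, where $l=l(z)$ is the index of the least partial sum. So the scenario consists of $S_0$ and all cross arms except the $l$-th, which costs $K$ per sample. It follows that $S_*=S_0$. By cyclic symmetry, $l(W(1))$ is uniform on $\{1,\dots,K\}$.

Let $r'=r$ on $S_0$. Moving a unit of mass from every $(i,i)$ to $(i,i+1)$ preserves $Gx$ and changes the reward under $r'$ by $\sum_i\Delta_i-K$. Therefore
\begin{equation}\label{eq:rotate}
x_{ii}>0\text{ for all }i\quad\text{and}\quad\sum_i\Delta_i>K\qquad\Longrightarrow\qquad x\text{ is not $r'$-viable}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:price} iii) and iv):]
A paced plan, with any number of stages, has $x^1_{ii}>0$ for all $i$. Minimizing the divergence over the alternatives in \eqref{eq:rotate} gives
\begin{equation}\label{eq:harmonic}
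\sum_i\frac1{n_i}\le\frac{K^2}{2\sigma^2}
\end{equation}
for $n=n^1$. Hence $\sum_in^1_i\ge2\sigma^2$. Since $n^1$ is independent of $W$, the cost is at least $\E[Kn^1_{l(W(1))}]=\E\sum_in^1_i\ge2\sigma^2$.

We now build an $M$-stage plan that is not paced. Let $r^0=\lim_{\Gamma\to\infty}r/\Gamma$, let $\rho=\min\{1,\rho(r^0)\}/2$, and take $\Gamma\ge1/\rho$. Put $n_0=2\sigma^2/(\rho\Gamma)^2$. The vector $n_0\one$ gives divergence at least $1$ to every $r'$ with $\|r'-r\|\ge\rho\Gamma$, and it costs $O(1/\Gamma)$.

For all other $r'$, \eqref{eq:rho} shows that $r'$-optimal fluid solutions are $r^0$-optimal. They therefore use only $S_0$ and the cross arms. The constraints force any such solution to arise from $x^*$ by moving a common mass, at most $b_1$, from every $(i,i)$ to $(i,i+1)$. So it has $x_{10}=(1-1/M)/K$ and $x_{ii}\ge(1-1/M)/K$ for $i\ge2$. If also $r'=r$ on $S_0$, then $x^*$ is $r'$-optimal unless $\sum_i\Delta_i>K$.

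In stages $s<M$, reject type $1$, assign each type $i\ge2$ to product $i$, and take $n^s=n_0\one$. By the preceding paragraph, \eqref{eq:safe} holds. In the last stage, let $\hat l=l(W(1-1/M))$ and $x^M=x^*$. For a small $\theta>0$, put
\[
\omega_{\hat l}=1-(K-1)\theta,\qquad\omega_i=\theta\quad(i\ne\hat l),\qquad n^M_i=n_0+\frac{2\sigma^2}{K^2\omega_i},
\]
and keep the value $n_0$ on the other arms. Since $\sum_i\Delta_i^2/\omega_i\ge(\sum_i\Delta_i)^2$, condition \eqref{eq:safe} holds again.

The vector $n^M$ also satisfies \eqref{eq:late}. Indeed, consider an alternative for scenario $l$ with $\|r'-r\|<\rho\Gamma\le\Gamma/2$. It must have $\Delta_l>K$, since otherwise the prices of that scenario remain dual feasible. Its divergence is then at least $1$. Consequently,
\[
c(r)\le\frac{2\sigma^2}K\Big(\frac1{1-(K-1)\theta}+\frac{\Pr(\hat l\ne l(W(1)))}\theta\Big)+O(1/\Gamma).
\]
Choose $\theta$ small, then $M$ large, and then $\Gamma$ large. This proves iii).

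For iv), take $K=2$ and $\cR=\{r':r'_{11}-r'_{12}=r'_{22}-r'_{21}\}$. Every alternative now has $\Delta_1=\Delta_2$. By \eqref{eq:rotate}, a paced plan has $n^1_1+n^1_2\ge2\sigma^2$, so again $\cp(r)\ge2\sigma^2$. In the plan above, change the last stage: start from $n_0\one$ and add $2\sigma^2$ to the cross arm other than $\hat l$. Condition \eqref{eq:safe} still holds. Condition \eqref{eq:late} is vacuous, because a vector of $\cR$ that equals $r$ on a scenario equals $r$. So $c(r)\le2n_0+4\sigma^2\Pr(\hat l\ne l(W(1)))$, which is at most $\eta$ for large $M$ and $\Gamma$.
\end{proof}

\subsection{An instance solved in closed form}
Consider the full-rank model with two types, two products and two resources, where product $j$ uses one unit of resource $j$. Let the noise be $N(0,1)$, and let
\[
\lambda=\Big(\frac12,\frac12\Big),\qquad b=\Big(\frac14,\frac12\Big),\qquad\beta=0,\qquad r=\begin{bmatrix}3&2\\5&6\end{bmatrix}.
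\]
The unique fluid optimum is $x^*_{10}=x^*_{11}=\frac14$, $x^*_{22}=\frac12$. The dual optima are $\alpha_1=0$, $\mu_1=3$, $\mu_2\in[2,4]$, $\alpha_2=6-\mu_2$. Thus both resources have strictly positive prices. We keep the notation of \S\ref{sec:chain}. If $W_1(1)<0$, cross arm $1$ costs $2$ per sample and cross arm $2$ is free. If $W_1(1)>0$, the roles are reversed.

\begin{proposition}\label{prop:example}
In this instance, $c(r)=1+\pi/4$ and $\cp(r)=2$. Moreover, consider any consistent policy with $\Reg_T(r)/\ln T\to1+\pi/4$, and any $\eta\in(0,\frac12)$. With probability tending to one, the policy uses at most $\eta T$ units of resource $1$ by period $T/2$, and makes at least $(1-\eta)\ln T$ cross assignments between periods $(\frac12-\eta)T$ and $(\frac12+\eta)T$.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop:example}:]
The variable $p=\Pr(W_1(1)<0\mid W(\frac12))$ is uniform on $(0,1)$. Here \eqref{eq:harmonic} reads $1/n_1+1/n_2\le2$. Let $n$ be a random vector that satisfies it, with $(n,W(\frac12))$ independent of $W(1)-W(\frac12)$. By the Cauchy--Schwarz inequality,
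\begin{equation}\label{eq:pi}
\E\kappa_r\big(n,S(W(1))\big)=2\,\E[pn_1+(1-p)n_2]\ge\E\big(\sqrt p+\sqrt{1-p}\big)^2=1+\frac\pi4.
\end{equation}
Equality holds if and only if $(n_1,n_2)$ almost surely equals
\[
n^*(p)=\frac12\Big(1+\sqrt{(1-p)/p},\ 1+\sqrt{p/(1-p)}\Big).
\]
A viable allocation of duration more than $\frac12$ has $x_{11},x_{22}>0$. By \eqref{eq:rotate}, it forces \eqref{eq:harmonic}. Applying \eqref{eq:pi} to the first stage with $s/M>\frac12$ gives $c(r)\ge1+\pi/4$. The proof that $\cp(r)\ge2$ is the same as in Theorem~\ref{thm:price} iii).

For the upper bounds, let $r'=r$ on $S_0$ and $|\Delta_1|\le2$. The prices
\[
\alpha=(0,\ 4-\Delta_1),\qquad\mu=\big(3+(\Delta_1+\Delta_2-2)_+,\ 2+\Delta_1\big)
\]
are dual feasible for $r'$. If $\Delta_1+\Delta_2\le2$, they show that $x^*$ is $r'$-optimal. Otherwise they show that $x_{10}=x_{12}=x_{21}=x_{22}=\frac14$ is $r'$-optimal. Alternatives with $|\Delta_1|>2$ have divergence at least $1$ whenever $n_1\ge\frac12$. Condition \eqref{eq:late} asks only for $m_l\ge\frac14$ on the costly cross arm.

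Hence $x^*$ with $(n_1,n_2)=(1,1)$ is a one-stage plan of cost $2$. For a two-stage plan, take $x^1_{10}=x^1_{22}=\frac14$ and $n^1=(\frac12,\frac12)$. Then take $x^2=x^*$ and $n^2=n^*(p_\theta)$, where $p_\theta$ is $p$ truncated to $[\theta,1-\theta]$. By bounded convergence, its cost tends to $1+\pi/4$ as $\theta\downarrow0$.

Finally, take any limit $(W,x,n)$ of an optimal policy, as in Proposition~\ref{prop:limit}. The vector $n^+=\lim_{\tau\downarrow1/2}n(\tau)$ meets the hypotheses of \eqref{eq:pi}, and its expected cost is at most $1+\pi/4$. So $(n^+_1,n^+_2)=n^*(p)$, and in particular $n^+_1+n^+_2\ge2$.

Let $0<\tau<\frac12$. Given $\cF_\tau$, the variable $p$ has full support in $(0,1)$. Since $n_i(\tau)\le n^*_i(p)$, it follows that $n_i(\tau)\le\frac12$ for $i=1,2$. So $n_1+n_2$ increases by at least $1$ across every interval around $\frac12$. Also, $n(\tau)$ violates \eqref{eq:harmonic}, which forces $x_{11}(\tau)=0$. Viability gives $x_{21}=0$. Letting $\tau\uparrow\frac12$ shows that $x(\frac12)$ uses none of resource $1$. These conclusions hold for every subsequential limit, which proves the last claim.
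\end{proof}

\section{Concluding Remarks}\label{sec:con}
When dual prices are unique, as \citet{Xu} assumes, pacing costs nothing at order $\ln T$. The same is true with a single resource. In a network, however, the order in which capacity is used decides how much demand can be observed before the experiments must be chosen. Giving up this freedom can multiply the optimal regret by a factor arbitrarily close to $K$ in the full-rank model, and by any factor under further linear structure.

Our results are asymptotic for each fixed reward vector. They assume known arrival probabilities, and the lower bounds assume Gaussian noise. Algorithm $PLAN$ shows that the constants can be attained, but it is not designed to be computationally efficient. It would be useful to find a simple re-solving policy with the same constant, to determine the complexity of \eqref{eq:c}, and to treat random consumption.

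\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma \ref{lem:resolve}:]
Let $\Lambda^q$ count the arrivals in the last $q$ periods. Call $q\le T$ \emph{bad} if
\[
\frac{q\min_i\lambda_i}{J+1}-C_G\|\Lambda^q-q\lambda\|<1,
\]
and let $D$ be the number of bad values. By Hoeffding's inequality, $q$ is bad with probability at most $Ce^{-q/C}$. So $\E D\le C$.

With $q$ periods to go and capacity $B'$ left, put $h^q=(\Lambda^q,B')$. If nobody arrives, then $h^{q-1}=h^q$. If the rule uses column $e$, then $h^{q-1}=h^q-G_e$. Since $V_r$ is Lipschitz,
\[
V_r(h^q)-r_e-V_r(h^{q-1})\le C.
\]
Suppose that $q$ is not bad. By (F1), the solution $x$ computed by the rule is $r$-optimal at $(q\lambda,B')$. Its largest entry for the arriving type $i$ is at least $q\lambda_i/(J+1)\ge1$, so that assignment is feasible. By (F3), some $r$-optimal solution at $h^q$ has this entry at least $1$. Subtracting one unit from it shows that the displayed difference is at most zero. Sum over $q$, and use $V_r(h^0)=0$.
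\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:deadline}:]
Every $r$-optimal fluid solution is supported in $S_0$, so i) follows from (F1).

For ii), suppose that a fluid solution $x$ is optimal for both vectors. Let $x^\circ$ be $r$-optimal with support $S_0$. Then $r'^\top x^\circ=r^\top x^\circ=r^\top x=r'^\top x$. So $x^\circ$ is $r'$-optimal and $S_0$ is $r'$-efficient, a contradiction. The two optimal sets are therefore disjoint faces of the fluid polytope. There are finitely many faces, and the assignment coordinates determine the leftovers. Hence, in the assignment coordinates, disjoint faces are at distance at least some fixed $\eta>0$. Two fluid solutions that dominate the same allocation of duration $\tau$ differ by at most $1-\tau$ in these coordinates. Any rational $\tau_0\in(0,1)$ with $\tau_0>1-\eta$ works.

For iii), let $S$ be $S_0$ or a scenario. Some $y\in F_r(S)$ has $\delta_e(y)>0$ for all $e\notin S$. So there is $\eta'>0$ such that $S$ is $r'$-efficient whenever $r'=r$ on $S$ and $\|r'-r\|<\eta'$. We may use the same $\eta'$ for all these sets. By i), every alternative in \eqref{eq:safe} or \eqref{eq:late} is at distance at least $\eta'$ from $r$. Take $\bar n=2\sigma^2/\eta'^2$.
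\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:transport}:]
We may assume that $S\subseteq\cA$. Each class $\mathcal C$ is defined by finitely many weak and strict affine inequalities. By Fourier--Motzkin elimination, so is its projection $\mathcal C_S$ to the coordinates in $S$. Let $\Phi$ contain the affine functions in these descriptions, for all $\mathcal C$ and $S$.

Let $\mathcal C$ be the class of $u'$, so that $u_S\in\mathcal C_S$. Each function $\phi$ in the description of $\mathcal C_S$ satisfies $|\phi(u)-\phi(v)|\le C\epsilon<\sqrt\epsilon$. Both vectors are $\epsilon$-separated, so $\phi(u)$ and $\phi(v)$ have the same sign. Hence $v_S\in\mathcal C_S$, and some $v^\circ\in\mathcal C$ equals $v$ on $S$.

Let $\bar{\mathcal C}$ be obtained by making the strict inequalities weak. Apply Hoffman's bound to the nonempty polyhedron $\{v''\in\bar{\mathcal C}:v''_S=v_S\}$. It contains a point $\bar v$ within $C\epsilon$ of $u'$. For every $\theta\in(0,1]$, the point $v'=(1-\theta)\bar v+\theta v^\circ$ lies in $\mathcal C$ and equals $v$ on $S$. Take $\theta$ small. For the last claim, take $S=\cA$ and $u'=u$.
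\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:prices}:]
We first show that every dual optimum at $h'$ lies in $F_r(S)$ whenever
\[
\|h'-Tw_0-\sqrt T\,w(Z)\|\le T^{1/4}.
\]
By (F2), this says that every column of $S$ is used by some optimal solution at $h'$. That statement depends only on the class, so we may take $r$ to be a representative. Since $h'>0$, it is enough to consider dual vertices. Let $y\in F_r(S)$ and $y'\notin F_r(S)$ be vertices. If $y'\notin F_0$, then $(y'-y)^\top h'\ge T/C-C\sqrt T\,L>0$. If $y'\in F_0$, then $(y'-y)^\top w(Z)$ is positive, and by regularity it is at least $T^{-1/10}/C$. So $(y'-y)^\top h'\ge T^{2/5}/C-CT^{1/4}>0$. In neither case is $y'$ optimal.

Return to the given $r$. Let $y^*\in F_r(S)$ be dual optimal at $h$. For every $y$,
\[
\delta(y)^\top N=\Loss_r+(y-y^*)^\top h.
\]
On $F_r(S)$, both $y^\top w_0$ and $y^\top w(Z)$ are constant, so the last term is $O(1)$. This proves the first part of \eqref{eq:offS}. The second part follows by choosing $y\in F_r(S)$ with $\delta(y)>0$ off $S$. On $F_0$ the last term is $O(\sqrt T\,L)$, and choosing $y\in F_0$ with $\delta(y)>0$ off $S_0$ gives \eqref{eq:offS0}.

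Finally, let $y\in F_r(S)$ be dual optimal at $h-Gf$. Since $V_r(h)\le y^\top h$, the left side of \eqref{eq:forced} is at most $y^\top Gf-r^\top f=\delta(y)^\top f\le\kappa_r(f,S)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:com}:]
Under $r$, the log-likelihood ratio of $r$ to $r'$ over the first $t$ periods is $Q+Y$, where $Q=\KL_{N(t)}(r,r')$. Here $Y$ is the sum of $(r_e-r'_e)\xi_{t'}/\sigma^2$ over the periods $t'\le t$ in which some arm $e$ is used. For every $\eta$, we have $\E_r\exp(\eta Y-\eta^2Q)=1$. Taking $\eta=\theta/(4\gamma)$ gives
\[
\Pr\nolimits_r(Y>\theta L/2,\ Q\le\gamma L)\le T^{-\theta^2/(16\gamma)}\to0.
\]
On the rest of the event in the lemma, the likelihood ratio is at most $T^{\gamma-\theta/2}$. The probability of that part under $r$ is thus at most $T^{\gamma-\theta/2}\Pr_{r'}(E)$, which tends to zero.
\end{proof}

\end{document}
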